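\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{Outer Approximation Methods with Shallow Cuts\\ for Variational Inequalities in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the outer approximation method for a strongly monotone and Lipschitz continuous variational inequality over the fixed point set of a cutter $T$, and we ask how deep its cuts have to be. We multiply the depth of the $k$-th cut by a factor $\theta_k\to0$. We assume that $x-Tx$ points along the gradient of a convex function, as it does for simultaneous projections and for Fukushima's cuts with a smooth constraint. For nonincreasing step sizes $\lambda_k$, we determine exactly which sequences $\{\theta_k\}$ guarantee norm convergence. The answer changes at the relaxation parameter $\alpha=1$. For $\alpha<1$, the factors $\theta_k$ have to dominate the step sizes. For $\alpha=1$ and a Lipschitz gradient, the only condition is $\sum_k\theta_k=\infty$, while for a $\beta$-H\"older gradient they also have to dominate $\lambda_k^{(1+\beta)/(1-\beta)}$. For $\alpha>1$, they may even be summable. Under linear regularity we obtain asymptotic error bounds with constants independent of the depth. Examples show that cyclic, maximum proximity and composition operators do not tolerate such shallow cuts.

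\medskip\noindent\textbf{AMS Subject Classification:} 47H09; 47J20; 47J25; 65K15.
\end{abstract}

\section{Introduction}

Throughout this paper $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $F\colon\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous and $\sigma$-strongly monotone. The \textit{variational inequality} VI($F$, $C$) asks for a point $x^*\in C$ such that
\begin{equation}
\langle Fx^*,z-x^*\rangle\ge0\quad\text{for all } z\in C.
\end{equation}
It has exactly one solution.

In order to avoid projecting onto $C$, Fukushima \cite{Fuk} proposed to project onto a half-space which cuts the current iterate off from $C$. Gibali, Reich and Zalas \cite{GRZ} carried this idea over to Hilbert space. Their \textit{outer approximation method}, written here with a constant relaxation parameter $\alpha\in(0,2)$, is
\begin{equation}\label{eq:OAM}
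x^0\in\mathcal H;\qquad x^{k+1}:=R_k(x^k-\lambda_kFx^k),\qquad R_k:=\id+\alpha(P_{H_k}-\id).
\end{equation}
Here $\{\lambda_k\}$ is null and non-summable, $H_k:=\{z\mid\langle z-T_kx^k,x^k-T_kx^k\rangle\le0\}$, and $T_k$ is a cutter with $C\subseteq\fix T_k$. They proved norm convergence by regarding \eqref{eq:OAM} as a hybrid steepest descent method \cite{Yam}. Their main hypothesis concerns the \textit{depth} $d(x^k,H_k)=\|x^k-T_kx^k\|$ of the cuts: whenever the depths of the last few cuts tend to zero along a subsequence, so does $d(x^k,C)$. The value of $\alpha$ plays no role. Cegielski \textit{et al.} \cite{CGRZ} later verified the same hypothesis for split feasibility constraints.

We ask \textit{how deep the cuts really have to be}. To make this precise, we fix a cutter $T$ with $\fix T=C$ and put $T_k:=\id+\theta_k(T-\id)$, which multiplies the depth by $\theta_k\in(0,1]$. Then
\begin{equation}\label{eq:Hk}
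H_k=\{z\in\mathcal H\mid\langle z-x^k,x^k-Tx^k\rangle\le-\theta_k\|x^k-Tx^k\|^2\},
\end{equation}
and we use this formula for $\theta_k=0$ too. Such factors arise naturally. The average of $m$ projections is damped by $m^*/m$ near a solution at which only $m^*$ constraints are active. Also, if $C$ is the set of minimizers of a smooth convex function $f$ and the Lipschitz constant of $\nabla f$ is unknown, then gradient steps with vanishing step sizes are eventually cutters, but increasingly shallow ones.

When $\theta_k\to0$, the hypothesis of \cite{GRZ} amounts to assuming that $d(x^k,C)\to0$, which is what has to be proved. The analogy with the hybrid steepest descent method
\begin{equation}\label{eq:HSD}
x^{k+1}:=T_kx^k-\lambda_kFT_kx^k
\end{equation}
suggests that $\theta_k$ has to be much larger than $\lambda_k$, and for \eqref{eq:HSD} this is indeed so (Remark \ref{rem:HSD}). In \eqref{eq:OAM}, however, the half-space is built \textit{before} the step along $-Fx^k$ is taken. The projection therefore cancels the outward normal component of this step, however shallow the cut is.

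This cancellation has been used in other settings, with $\alpha=1$, in Euclidean space and for functions with Lipschitz gradients. Muehlebach and Jordan \cite{MJ} introduced a constrained gradient method, which Zhang \textit{et al.} \cite{ZHM} extended to variational inequalities; see also Zhou \textit{et al.} \cite{ZCMY}, the last-iterate rates of Yao \textit{et al.} \cite{YJSY}, and the flows of Allibhoy and Cort\'es \cite{AC}. For one constraint $f\le0$, the method of \cite{ZHM} is essentially \eqref{eq:OAM}--\eqref{eq:Hk} with a subgradient projection $T$ and with $\theta_k$ proportional to $\lambda_k$. Its feasibility analysis bounds the increase of $f$ in one step by $O(\lambda_k^2)$. This argument covers the cases $\lambda_k^2=o(\theta_k)$ and $\sum_k\lambda_k^2<\infty$ of our problem. For a $\beta$-H\"older gradient it gives the exponent $1+\beta$ in place of $2$.

Gong \textit{et al.} \cite{GLL} proposed the dynamic barrier gradient descent for bilevel minimization and studied it in continuous time. Cao \textit{et al.} \cite{CJHM} analyzed a discrete version, which has the form \eqref{eq:OAM}--\eqref{eq:Hk} with both $F$ and $\id-T$ gradients of possibly nonconvex functions. They use constant parameters, allow $\theta\asymp\lambda^{1+p}$ for any $p\ge0$, and bound a stationarity measure at the best iterate. Their Lyapunov function combines the two objectives. We also add a correction to $f$, but ours has to be of a different kind, because $F$ need not be a gradient.

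Our main result, Theorem \ref{th:main}, gives necessary and sufficient conditions for norm convergence on the class of cutters for which $x-Tx$ points along the $\beta$-H\"older gradient of a convex function. It requires neither a constraint qualification nor bounded regularity. For $\lambda_k=(k+1)^{-p}$ and $\theta_k=(k+1)^{-q}$, where $0<p\le1$ and $q>0$, it reads as follows.
\begin{center}
\begin{tabular}{c|l}
relaxation & convergence for all problems in the class holds if and only if\\\hline
$\alpha<1$ & $q<p$\\
$\alpha=1$ & $q\le1$ and $(1-\beta)q<(1+\beta)p$\\
$\alpha>1$ & $q\le1$ or $p<1$
\end{tabular}
\end{center}
In particular, for $\alpha=\beta=1$ the two sequences need not be related in any way.

The paper is arranged as follows. Section \ref{sec:prelim} contains definitions and auxiliary facts. In Section \ref{sec:main} we state and prove the main theorem. In Section \ref{sec:rates} we derive error estimates with constants independent of the depth. In Section \ref{sec:CFP} we apply these results to the algorithmic operators of \cite{GRZ}.

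\section{Preliminaries}\label{sec:prelim}

We write $c_+:=\max\{c,0\}$. An operator $T\colon\mathcal H\to\mathcal H$ with a fixed point is a \textit{cutter} if $\langle z-Tx,x-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\fix T$. In this case $\|x-Tx\|\le d(x,\fix T)$, and the set \eqref{eq:Hk} contains $\fix T$. Moreover, $\|R_kx-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in H_k$; see \cite{Ceg}.

\subsection{Gradient cutters}

\begin{definition}\label{def:GC}
Let $f\colon\mathcal H\to\mathbb R$ be convex and Fr\'echet differentiable, with $\nabla f$ uniformly continuous on bounded sets. A cutter $T$ is a \textit{gradient cutter} with \textit{potential} $f$ if $\fix T=\{x\mid f(x)\le0\}$ and
\begin{enumerate}[(i)]
\item $x-Tx$ is a positive multiple of $\nabla f(x)$ whenever $f(x)>0$;
\item $\limsup_kf(y^k)\le0$ for every bounded sequence $\{y^k\}$ with $y^k-Ty^k\to0$.
\end{enumerate}
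It is \textit{of class} $\beta\in(0,1]$ if $\nabla f$ is $\beta$-H\"older continuous on bounded sets.
\end{definition}

Uniform continuity implies that $\nabla f$ is bounded, and hence $f$ is Lipschitz continuous, on every ball.

\begin{example}\label{ex:Pf}
Let $f$ be as in Definition \ref{def:GC}, with $f(z)\le 0$ for some $z$. Put $P_fx:=x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ if $f(x)>0$, and $P_fx:=x$ otherwise. The subgradient projection $P_f$ is a gradient cutter, since $f(x)_+=\|\nabla f(x)\|\,\|x-P_fx\|$. It generates Fukushima's half-spaces.
\end{example}

\begin{example}\label{ex:grad}
Let $f$ be convex with $\min f=0$ and with a $1$-Lipschitz gradient. Then
\begin{equation}\label{eq:BH}
\begin{gathered}
\|\nabla f(y)-\nabla f(x)\|^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle,\\
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2;
\end{gathered}
\end{equation}
see \cite[Theorem 18.15]{BC}. Hence $T:=\id-\nabla f$ is a cutter. It is a gradient cutter of class $1$, because $f(x)\le\|\nabla f(x)\|\,d(x,\fix T)$. The choice $f=\frac12\sum_iw_id^2(\cdot,C_i)$, with positive weights summing to one, gives the simultaneous projection operator $T=\sum_iw_iP_{C_i}$. Here $C_1,\dots,C_m$ are arbitrary closed and convex sets with a common point.
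\end{example}

Part (ii) of the next lemma is a local form of a standard inequality.

\begin{lemma}\label{lem:GC}
Let $T$ be a gradient cutter with potential $f$ and let $B$ be a ball.
\begin{enumerate}[(i)]
\item For each $\ell>0$, there is $\rho>0$ such that $\|\nabla f(x)\|\ge\rho$ and $\|x-Tx\|\ge\rho$ for all $x\in B$ with $f(x)\ge\ell$.
\item If $T$ is of class $\beta$, then there is $\kappa_0>0$ such that for all $x,y\in B$,
\[
\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\kappa_0\|\nabla f(y)-\nabla f(x)\|^{1+1/\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the inequality $f(x)\le\|\nabla f(x)\|\,d(x,\fix T)$ and Definition \ref{def:GC}(ii).

For (ii), let $K$ be a H\"older constant of $\nabla f$ on the concentric ball of triple radius, and assume that $u:=\nabla f(y)-\nabla f(x)\ne0$. The function $h(z):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$ is convex and nonnegative, with $h(x)=0$ and $\nabla h(y)=u$. For $t:=(\|u\|/(2K))^{1/\beta}\le\|y-x\|$, we get
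\[
0\le h(y-tu/\|u\|)\le h(y)-t\|u\|+Kt^{1+\beta}\le\langle u,y-x\rangle-\tfrac12t\|u\|.\qedhere
\]
\end{proof}

\subsection{Real sequences}

\begin{definition}
Let $\theta_k,\mu_k\ge0$. We say that $\{\theta_k\}$ \textit{dominates} $\{\mu_k\}$ if
\[
\lim_{m\to\infty}\ \sup_{m'\ge m}\ \sum_{m\le k<m'}(K\mu_k-\theta_k)=0\quad\text{for every }K>0,
\]
where an empty sum equals zero.
\end{definition}

This is an averaged form of the relation $\mu_k=o(\theta_k)$. It also holds whenever $\sum_k\mu_k<\infty$.

\begin{lemma}\label{lem:levels}
Assume that $\sum_k\theta_k=\infty$ and that $\{\theta_k\}$ dominates $\{\mu_k\}$. Let $\{a_k\}\subseteq\mathbb R$ be bounded, with $a_{k+1}-a_k\to0$. Suppose that for each $\ell>0$, there are $\nu,K>0$ such that $a_{k+1}\le a_k-\nu\theta_k+K\mu_k$ for all large $k$ with $a_k\ge\ell$. Then $\limsup_ka_k\le0$.
\end{lemma}

\begin{proof}
Fix $\ell>0$. By domination, there are $\eta_m\to0$ such that
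\[
a_{m'}\le a_m-\frac\nu2\sum_{m\le k<m'}\theta_k+\eta_m
\]
whenever $m$ is large and $a_k\ge\ell$ for $m\le k<m'$. Hence $a_k<\ell$ infinitely often. Given a large $m'$, let $m-1$ be the last index below $m'$ with $a_{m-1}<\ell$. Then $a_{m'}\le\ell+(a_m-a_{m-1})+\eta_m$, and $m\to\infty$ as $m'\to\infty$. Thus $\limsup_k a_k\le\ell$.
\end{proof}

\begin{lemma}\label{lem:Xu}
Let $a_k\ge0$ and $a_{k+1}\le(1-\nu_k)a_k+\nu_k\eta_k$, where $\nu_k\in[0,1]$, $\sum_k\nu_k=\infty$ and $\limsup_k\eta_k\le0$. Then $a_k\to0$.
\end{lemma}

\begin{proof}
See \cite[Lemma 2.5]{Xu}.
\end{proof}

\section{Outer approximation method with shallow cuts}\label{sec:main}

From now on we assume that $\alpha\in(0,2)$, $\theta_k\in[0,1]$ and
\begin{equation}
0<\lambda_{k+1}\le\lambda_k,\qquad\lambda_k\to0,\qquad\Lambda_k:=\sum_{j<k}\lambda_j\to\infty.
\end{equation}
For $\beta\in(0,1)$, we put $\gamma:=(1+\beta)/(1-\beta)$.

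\begin{theorem}\label{th:main}
Let $\beta\in(0,1]$ and $\theta_k\to0$. The following two statements are equivalent.
\begin{enumerate}[(A)]
\item For every real Hilbert space $\mathcal H$, every Lipschitz continuous and strongly monotone $F$, every gradient cutter $T$ of class $\beta$ and every $x^0$, the sequence \eqref{eq:OAM}--\eqref{eq:Hk} converges in norm to the solution of VI($F$, $\fix T$).
\item One of the following conditions holds:
\begin{enumerate}[(i)]
\item $\alpha<1$ and $\{\theta_k\}$ dominates $\{\lambda_k\}$;
\item $\alpha=1$, $\sum_k\theta_k=\infty$ and, in the case $\beta<1$, $\{\theta_k\}$ dominates $\{\lambda_k^\gamma\}$;
\item $\alpha>1$ and $\sum_k\theta_k\exp(\nu\Lambda_k)=\infty$ for every $\nu>0$.
\end{enumerate}
\end{enumerate}
Moreover, if $\alpha>1$, then for every gradient cutter and every null sequence $\{\theta_k\}$, including $\theta_k\equiv0$, the sequence $\{x^k\}$ converges in norm either to $x^*$ or to the unique zero of $F$.
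\end{theorem}

Sufficiency and the last assertion are proved in Subsection \ref{sec:suff}, and necessity in Subsection \ref{sec:nec}. We first describe the geometry behind the three cases.

Suppose that $\theta_k=0$ and that $-Fx^k$ points out of the sublevel set of $f$ through $x^k$. The boundary of $H_k$ is then tangent to this set. If $\alpha<1$, a fixed part of the outward step survives, and the depth has to compensate for it. If $\alpha>1$, the outward step is turned into an inward one, so that $F$ itself drives the iterates towards $C$. This mechanism stalls only at the zero of $F$.

If $\alpha=1$, the step is tangential, and by convexity it does not decrease $f$. The obvious bound for the increase is $O(\lambda_k^{1+\beta})$, which need not be summable. We show that a tangential step which increases $f$ also brings $-F$ closer to the direction of $\nabla f$. The increases therefore telescope, up to a remainder $O(\lambda_k^\gamma)$ which is absent for $\beta=1$. For $\beta<1$, this remainder comes from oscillations of amplitude $\lambda_k^{1/(1-\beta)}$ around points where the level sets have infinite curvature.

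\subsection{Convergence analysis}\label{sec:suff}

Let $T$ be a gradient cutter with potential $f$ and let $C=\fix T$. We write
\begin{gather*}
f_k:=f(x^k),\quad G_k:=\nabla f(x^k),\quad g_k:=-Fx^k,\quad\Delta_k:=x^{k+1}-x^k,\\
\delta_k:=\theta_k\|x^k-Tx^k\|,\quad\omega_k:=\|G_{k+1}-G_k\|,\quad D_k:=\langle G_{k+1}-G_k,\Delta_k\rangle\ge0.
\end{gather*}
Let $n_k:=G_k/\|G_k\|$ if $G_k\ne0$, and let $n_k$ be any unit vector otherwise. With $c_k:=\langle g_k,n_k\rangle$, the method takes the form
\begin{equation}\label{eq:step}
\Delta_k=\lambda_kg_k-t_kn_k,\qquad
t_k:=\begin{cases}\alpha(\lambda_kc_k+\delta_k)_+&\text{if }x^k\ne Tx^k,\\0&\text{otherwise.}\end{cases}
\end{equation}
The inward component of the step is $b_k:=-\langle\Delta_k,n_k\rangle=t_k-\lambda_kc_k$. By convexity,
\begin{equation}\label{eq:f}
f_{k+1}\le f_k+\langle G_{k+1},\Delta_k\rangle=f_k-\|G_k\|b_k+D_k.
\end{equation}
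If $x^k\notin C$, then $t_k/\alpha\ge\lambda_kc_k+\delta_k$, and so
\begin{equation}\label{eq:b}
b_k\ge(1-1/\alpha)t_k+\delta_k.
\end{equation}
The next three lemmas do not require that $\theta_k\to0$. The first one is standard.

\begin{lemma}\label{lem:basic}
The sequence $\{x^k\}$ is bounded. If $\|g_k\|\le M$, then
\begin{equation}\label{eq:fejer}
\|x^{k+1}-x^*\|^2\le(1-2\sigma\lambda_k)\|x^k-x^*\|^2+2\lambda_k\langle Fx^*,x^*-x^k\rangle+\lambda_k^2M^2.
\end{equation}
If $\limsup_kf_k\le0$, then $x^k\to x^*$.
\end{lemma}

\begin{proof}
We have $\|x^{k+1}-x^*\|\le\|x^k-\lambda_kFx^k-x^*\|$. For $\lambda_k\le\sigma/L^2$, the operator $\id-\lambda_kF$ is $(1-\sigma\lambda_k/2)$-Lipschitz. The right-hand side is then at most $(1-\sigma\lambda_k/2)\|x^k-x^*\|+\lambda_k\|Fx^*\|$, which gives boundedness. Squaring the first inequality and using strong monotonicity, we get \eqref{eq:fejer}.

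If $\limsup_kf_k\le0$, then all weak cluster points of $\{x^k\}$ lie in $C$, because $f$ is weakly lower semicontinuous. Hence $\limsup_k\langle Fx^*,x^*-x^k\rangle\le0$, and Lemma \ref{lem:Xu} applies to \eqref{eq:fejer}.
\end{proof}

We now introduce a measure of the misalignment of a vector $g$ with a unit vector $n$. Put $\varepsilon:=\sigma/(2L)\le\frac12$ and
\begin{equation}
N(g,n):=\sqrt{\|g\|^2-(1-\varepsilon^2)\langle g,n\rangle_+^2},\qquad\Psi(g,n):=N(g,n)-\varepsilon\langle g,n\rangle.
\end{equation}
Since $\varepsilon\|g\|\le N(g,n)\le\|g\|$, we have $0\le\Psi(g,n)\le2\|g\|$.

\begin{lemma}\label{lem:Psi}
Let $n,n'$ be unit vectors, $g,h\in\mathcal H$, $c:=\langle g,n\rangle$ and $v:=g-c_+n$. Then:
\begin{enumerate}[(i)]
\item $\Psi(\cdot,n)$ is $2$-Lipschitz continuous;
\item if $g\ne0$, then $\Psi(g+h,n)-\Psi(g,n)\le\big(\langle v,h\rangle+\varepsilon\|v\|\|h\|+\frac12\|h\|^2\big)/N(g,n)$;
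\item $\Psi(g,n')-\Psi(g,n)=-w\langle g,n'-n\rangle$ for some $w\in[\varepsilon,1/\varepsilon]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $N(g,n)=\|g-(1-\varepsilon)c_+n\|$, and the mapping $g\mapsto g-(1-\varepsilon)\langle g,n\rangle_+n$ is nonexpansive.

(ii) Write $N:=N(g,n)$ and $N':=N(g+h,n)$. The convexity of $c\mapsto c_+^2$ gives
\[
N'^2\le N^2+2\langle v+\varepsilon^2c_+n,h\rangle+\|h\|^2.
\]
Since $N'\le N+(N'^2-N^2)/(2N)$, we obtain
\[
\Psi(g+h,n)-\Psi(g,n)\le\frac{\langle v,h\rangle-\varepsilon(N-\varepsilon c_+)\langle n,h\rangle+\frac12\|h\|^2}{N}.
\]
Finally, $N^2=\|v\|^2+\varepsilon^2c_+^2$, so that $0\le N-\varepsilon c_+\le\|v\|$.

(iii) We may assume that $g\ne0$. On $[-\|g\|,\|g\|]$, the function $c\mapsto(\|g\|^2-(1-\varepsilon^2)c_+^2)^{1/2}-\varepsilon c$ is differentiable. Its derivative lies between $-\varepsilon-(1-\varepsilon^2)/\varepsilon=-1/\varepsilon$ and $-\varepsilon$. The mean value theorem completes the proof.
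\end{proof}

Our Lyapunov functions use the correction
\begin{equation}\label{eq:psi}
\psi_k:=\frac{2\lambda_k}\varepsilon\Psi(g_k,n_k),\qquad0\le\psi_k\le\frac{4\|g_k\|}\varepsilon\lambda_k.
\end{equation}
The following estimate is the key to the case $\alpha=1$ and to Section \ref{sec:rates}.

\begin{lemma}\label{lem:key}
Let $\alpha\ge1$ and $M>0$. There is $K_0$, depending only on $\sigma$, $L$ and $M$, with the following property. If $x^k\notin C$, $\|g_k\|\le M$, $\lambda_k\le\sigma/(2L^2)$ and $\xi_k:=\omega_k/\|G_k\|\le\frac12$, then
\begin{equation}\label{eq:key}
\frac{D_k}{\|G_k\|}\le\psi_k-\psi_{k+1}+K_0\big(\lambda_k\xi_k^2+(\xi_k+\lambda_k)b_k\big).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a prime. Put $v:=g-c_+n$ and $s:=t-\lambda c_+$. Then $\Delta=\lambda v-sn$ and, since $\alpha\ge1$, we have $0\le s\le b$.

We first change $g$ and keep $n$ fixed. The vector $h:=Fx-F(x+\lambda v)$ satisfies $\langle v,h\rangle\le-\sigma\lambda\|v\|^2$ and $\|h\|\le L\lambda\|v\|$. Thus the numerator in Lemma \ref{lem:Psi}(ii) is at most $-\sigma\lambda\|v\|^2/4$. Moreover, $\|g'-(g+h)\|\le Ls$. Lemma \ref{lem:Psi}(i)--(ii) now gives
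\begin{equation}\label{eq:k1}
\Psi(g',n)\le\Psi(g,n)-\frac{\sigma\lambda\|v\|^2}{4M}+2Lb.
\end{equation}
This also holds for $g=0$, in which case $v=h=0$.

Next we change $n$. We have $\|n'-n\|\le2\xi$ and $\frac12\|G\|\le\|G'\|\le2\|G\|$. Since $\langle G',\Delta\rangle=D-b\|G\|$,
\[
\langle\Delta,n'-n\rangle=\frac{D+b(\|G'\|-\|G\|)}{\|G'\|}\ge\frac D{2\|G\|}-2b\xi.
\]
Write $\lambda g'=\Delta+tn+\lambda(g'-g)$ and note that
\[
0\le t\le b+\lambda M,\qquad\langle n,n'-n\rangle=-\tfrac12\|n'-n\|^2\ge-2\xi^2,\qquad\|g'-g\|\le L(\lambda\|v\|+b).
\]
Using $\xi\le\frac12$, we obtain
\[
\lambda\langle g',n'-n\rangle\ge\frac D{2\|G\|}-Z,\qquad Z:=3b\xi+2M\lambda\xi^2+2L\lambda^2\xi\|v\|+L\lambda b.
\]
As $D,Z\ge0$, Lemma \ref{lem:Psi}(iii) and \eqref{eq:k1} yield
\[
\lambda\Psi(g',n')\le\lambda\Psi(g,n)-\frac{\sigma\lambda^2\|v\|^2}{4M}+2L\lambda b-\frac{\varepsilon D}{2\|G\|}+\frac Z\varepsilon.
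\]
The term of $Z$ which contains $v$ is absorbed by means of the inequalities
\[
\frac{2L\lambda^2\xi\|v\|}{\varepsilon}\le\frac{\sigma\lambda^2\|v\|^2}{4M}+\frac{4ML^2\lambda^2\xi^2}{\sigma\varepsilon^2}\le\frac{\sigma\lambda^2\|v\|^2}{4M}+\frac{2M\lambda\xi^2}{\varepsilon^2}.
\]
Multiplying by $2/\varepsilon$ and using $\lambda'\Psi(g',n')\le\lambda\Psi(g',n')$, we arrive at \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}: sufficiency and the last assertion]
By Lemma \ref{lem:basic}, there are $M,\Gamma>0$ such that $\|g_k\|\le M$ and $\|G_k\|\le\Gamma$ for all $k$. Since $\theta_k\to0$, we have $\|\Delta_k\|\le3M\lambda_k+2\delta_k\to0$. Consequently, $\omega_k\to0$ and $f_{k+1}-f_k\to0$. Given $\ell>0$, we take $\rho$ from Lemma \ref{lem:GC}(i), so that
\[
f_k\ge\ell\quad\Longrightarrow\quad\|G_k\|\ge\rho\ \text{ and }\ \delta_k\ge\rho\theta_k.
\]
The constants $K,K'$ below may depend on $\ell$, but not on $k$.

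\textit{Case $\alpha<1$.} If $f_k\ge\ell$, then $b_k\ge\alpha\delta_k-M\lambda_k$ by \eqref{eq:step}. Moreover, $D_k\le\omega_k(3M\lambda_k+2\delta_k)$. By \eqref{eq:f}, for all large $k$ with $f_k\ge\ell$,
\[
f_{k+1}\le f_k-\tfrac12\alpha\rho^2\theta_k+K\lambda_k.
\]
Condition (i) implies that $\sum_k\theta_k=\infty$. Lemmas \ref{lem:levels} and \ref{lem:basic} show that $x^k\to x^*$.

\textit{Case $\alpha=1$.} Put $\mu_k:=\lambda_k^\gamma$ if $\beta<1$, and $\mu_k:=0$ if $\beta=1$. Let $k$ be large and let $f_k\ge\ell$. Then $\xi_k\le\omega_k/\rho$ is small. Since $0\le D_k\le\Gamma D_k/\|G_k\|$, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:D}
D_k\le\Gamma(\psi_k-\psi_{k+1})+K\lambda_k\omega_k^2+\tfrac14\rho b_k.
\end{equation}
We claim that $K\lambda_k\omega_k^2\le\frac12D_k+K'\mu_k$. Indeed, suppose that $K\lambda_k\omega_k^2>\frac12D_k$. Then Lemma \ref{lem:GC}(ii) yields $\kappa_0\omega_k^{1/\beta-1}<2K\lambda_k$. For $\beta=1$ and large $k$, this is impossible. For $\beta<1$, it implies that $\omega_k=O(\lambda_k^{\beta/(1-\beta)})$, and hence $\lambda_k\omega_k^2=O(\lambda_k^\gamma)$. This proves the claim.

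Now \eqref{eq:D} gives $D_k\le2\Gamma(\psi_k-\psi_{k+1})+2K'\mu_k+\frac12\rho b_k$. By \eqref{eq:f} and \eqref{eq:b}, the numbers $a_k:=f_k+2\Gamma\psi_k$ satisfy
\[
a_{k+1}\le a_k-\tfrac12\rho^2\theta_k+2K'\mu_k.
\]
Since $\psi_k\to0$, this holds for all large $k$ with $a_k\ge2\ell$. Lemma \ref{lem:levels} gives $\limsup_kf_k\le0$, and so $x^k\to x^*$.

\textit{Case $\alpha>1$.} Let $\bar x$ be the zero of $F$ and let $r_k:=\|x^k-\bar x\|$. For large $k$, \eqref{eq:step} gives
\[
r_{k+1}\le(1-\sigma\lambda_k/2)r_k+t_k\quad\text{and}\quad D_k\le\omega_k(L\lambda_kr_k+t_k).
\]
Let $0<\eta<\rho(1-1/\alpha)$ and $W_k:=f_k+\eta r_k$. By \eqref{eq:f}, \eqref{eq:b} and $\omega_k\to0$,
\begin{equation}\label{eq:W}
W_{k+1}\le W_k-\rho^2\theta_k-\tfrac14\eta\sigma\lambda_kr_k\quad\text{for all large $k$ with }f_k\ge\ell.
\end{equation}
Suppose first that $\liminf_kf_k\le0$. Then $f_k<\ell$ infinitely often. Applying \eqref{eq:W} between consecutive indices of this kind, we get $\limsup_kf_k\le\ell+\eta\sup_kr_k$. Letting $\eta\to0$ and then $\ell\to0$, we conclude from Lemma \ref{lem:basic} that $x^k\to x^*$.

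Otherwise, for some $\ell>0$, inequality \eqref{eq:W} holds for all large $k$. Then $\{W_k\}$ converges and $\sum_k\lambda_kr_k<\infty$. Using two different values of $\eta$, we see that $\{r_k\}$ converges, and its limit must be zero. Thus $x^k\to\bar x$, which proves the last assertion of the theorem.

In this second situation, $V_k:=W_k-f(\bar x)$ eventually decreases to zero, and $V_k\le(\Gamma+\eta)r_k$ by convexity. With $\nu:=\eta\sigma/(4\Gamma+4\eta)$, inequality \eqref{eq:W} gives
\[
V_{k+1}+\rho^2\theta_k\le\exp(-\nu\lambda_k)V_k.
\]
Multiplying by $\exp(\nu\Lambda_{k+1})$ and summing, we find that $\sum_k\theta_k\exp(\nu\Lambda_k)<\infty$. Hence condition (iii) excludes the second situation.
\end{proof}

\subsection{Necessity of the conditions}\label{sec:nec}

For $\alpha<1$, domination is necessary for every single problem with $Fx^*\ne0$. This follows from the next lemma, in which $\{\theta_k\}$ need not be null.

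\begin{lemma}\label{lem:drift}
Assume that $x^k\to x^*$ and $Fx^*\ne0$. Put $\hat g:=-Fx^*/\|Fx^*\|$ and suppose that $\chi:=\alpha\limsup_k\langle\hat g,n_k\rangle^2<1$. Then $\{\theta_k\}$ dominates $\{\lambda_k\}$ and
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\frac{\theta_k\,d(x^k,C)}{\lambda_k}\ge\frac{1-\chi}\alpha\|Fx^*\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $g_k\to\|Fx^*\|\hat g$ and $0\le t_k\le\alpha\lambda_k|c_k|+\alpha\theta_kd(x^k,C)$. By \eqref{eq:step},
\[
\langle\Delta_k,\hat g\rangle\ge\lambda_k\big((1-\chi)\|Fx^*\|-o(1)\big)-\alpha\theta_kd(x^k,C).
\]
The sum of the left-hand sides over $m\le k<m'$ tends to zero as $m\to\infty$, uniformly in $m'$. Since $d(x^k,C)\to0$, domination follows. If \eqref{eq:lower} failed, these sums would be unbounded.
\end{proof}

\begin{remark}\label{rem:HSD}
The proof uses only the form \eqref{eq:step} of the step. It therefore applies to arbitrary cutters whose fixed point sets contain $C$, even if they depend on $k$, with $n_k$ the unit normal of the cut. For method \eqref{eq:HSD}, the same computation gives domination and $\limsup_k\theta_kd(x^k,C)/\lambda_k\ge\|Fx^*\|$.
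\end{remark}

For $\alpha=1$ and $\beta<1$, one problem in $\mathbb R^3$ serves for all sequences $\{\lambda_k\}$ and $\{\theta_k\}$.

\begin{lemma}\label{lem:holder}
Let $\alpha=1$, $\beta<1$ and $\theta_k\to0$. On $\mathcal H=\mathbb C\times\mathbb R$, put
\[
f(u,y):=y+\frac{|u|^{1+\beta}}{1+\beta},\qquad T:=P_f,\qquad F(u,y):=\big((1+\mathrm i)u,\,y-1\big).
\]
Then $T$ is of class $\beta$ and $x^*=0$. If $x^k=(u_k,y_k)\to0$ and $u_0\ne0$, then $\{\theta_k\}$ dominates $\{\lambda_k^\gamma\}$.
\end{lemma}

\begin{proof}
The gradient $\nabla f(u,y)=(|u|^{\beta-1}u,1)$ is $\beta$-H\"older continuous. Since $F(0)=(0,-1)$ and $y\le0$ on $C$, we have $x^*=0$. With $\tau_k:=t_k/\|G_k\|$, the method reads
\begin{equation}\label{eq:uy}
u_{k+1}=\big(1-\lambda_k-\mathrm i\lambda_k-\tau_k|u_k|^{\beta-1}\big)u_k,\qquad y_{k+1}=y_k+\lambda_k(1-y_k)-\tau_k.
\end{equation}
In particular, $u_k\ne0$ for all $k$. From now on all indices are assumed to be sufficiently large.

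We have $\langle g_k,G_k\rangle=1-y_k-|u_k|^{1+\beta}>0$. Hence, if $f_k>0$, then $\langle G_k,\Delta_k\rangle=-\theta_kf_k$, and so $f_{k+1}\ge(1-\theta_k)f_k>0$. The iterates cannot stay in $C$, since otherwise $\tau_k=0$ and $y_k\to1$. Therefore $f_k>0$ for all large $k$, and
\[
\tau_k=\frac{\lambda_k(1-y_k-|u_k|^{1+\beta})+\theta_kf_k}{1+|u_k|^{2\beta}}=(1+o(1))(\lambda_k+\theta_kf_k).
\]
Put $\zeta_k:=|u_k|\lambda_k^{-1/(1-\beta)}$. Then \eqref{eq:uy} yields
\begin{gather}
y_{k+1}-y_k\ge\tfrac12\lambda_k|u_k|^{2\beta}-\theta_kf_k=\tfrac12\zeta_k^{2\beta}\lambda_k^\gamma-\theta_kf_k,\label{eq:y}\\
\zeta_{k+1}=\Big(\frac{\lambda_k}{\lambda_{k+1}}\Big)^{1/(1-\beta)}\Big|\frac{\tau_k}{\lambda_k}\zeta_k^\beta-(1-\lambda_k-\mathrm i\lambda_k)\zeta_k\Big|.\label{eq:zeta}
\end{gather}

It remains to show that $\zeta_k$ is rarely small. Let $\phi(\zeta):=\zeta^\beta-\zeta$. Choose $\overline\zeta\in(\max_{[0,1]}\phi,1)$, and then $\underline\zeta\in(0,\phi(\overline\zeta))$ with $\underline\zeta^{1-\beta}\le\frac16$. The concave function $\phi$ maps $J:=[\underline\zeta,\overline\zeta]$ into the interior of $J$. Call $k$ \textit{low} if $\zeta_k<\underline\zeta$, and \textit{exceptional} if
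\[
e_k:=\theta_kf_k+\lambda_k-\lambda_{k+1}>\eta\lambda_k,
\]
where $\eta>0$ is a sufficiently small constant. From \eqref{eq:zeta} we obtain three facts:
\begin{enumerate}[a)]
\item $\zeta_{k+1}\ge\lambda_k\zeta_k$;
\item if $k$ is low, then $\zeta_{k+1}\ge\frac12\zeta_k^\beta-\zeta_k\ge2\zeta_k$;
\item if $k$ is not exceptional, then $\zeta_k\le\overline\zeta$ implies $\zeta_{k+1}\le\overline\zeta$, and $\zeta_k\in J$ implies $\zeta_{k+1}\in J$.
\end{enumerate}
The first two follow by taking imaginary and real parts, respectively. The third holds because $|\zeta_{k+1}-\phi(\zeta_k)|\le O(\eta)+o(1)$ whenever $k$ is not exceptional and $\zeta_k\le1$.

By b), every run of consecutive low indices is finite. By a) and b), a maximal run which starts at $j+1$ has at most $1+\log_2(1/\lambda_j)$ elements. Since $\gamma>1$, the sum of $\lambda_k^\gamma$ over this run is at most $\lambda_j$. If the preceding run ends at $j'$, then by c) there is an exceptional index $l\in[j',j]$, and $\lambda_j\le\lambda_l<e_l/\eta$. Different runs give different indices $l$. Treating separately the first run which meets $[m,m')$, we get
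\[
\sum_{\substack{m\le k<m'\\k\text{ low}}}\lambda_k^\gamma\le o(1)+\frac1\eta\sum_{m\le k<m'}e_k\le o(1)+\frac1\eta\sum_{m\le k<m'}\theta_kf_k
\]
as $m\to\infty$, uniformly in $m'$. On the other hand, summing \eqref{eq:y}, we get
\[
\tfrac12\underline\zeta^{2\beta}\sum_{\substack{m\le k<m'\\k\text{ not low}}}\lambda_k^\gamma\le o(1)+\sum_{m\le k<m'}\theta_kf_k.
\]
Since $f_k\to0$, these two estimates show that $\{\theta_k\}$ dominates $\{\lambda_k^\gamma\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}: necessity]
Assume (A). On $\mathcal H=\mathbb R$, let $Tx:=x-x_+/8$ and $Fx:=\sigma(x-1)$. By Example \ref{ex:grad}, $T$ is a gradient cutter of every class. We have $x^*=0$ and $Fx^*\ne0$.

If $\alpha<1$, then $\chi\le\alpha<1$, and (i) follows from Lemma \ref{lem:drift}.

If $\alpha=1$ and $x^0=1$, then $x^k=\prod_{j<k}(1-\theta_j/8)$. Hence $\sum_k\theta_k=\infty$. The rest of (ii) follows from Lemma \ref{lem:holder}.

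Finally, let $\alpha>1$ and suppose that $\sum_k\theta_k\exp(\nu\Lambda_k)<\infty$ for some $\nu>0$. Take $\sigma:=\min\{\nu/2,1/(4\lambda_0)\}$. Then
\[
\Pi_k:=\prod_{j<k}\Big(1-\sigma\lambda_j-\frac{\theta_j}4\Big)\ge\exp\Big(-\nu\Lambda_k-\frac12\sum_{j}\theta_j\Big),
\]
so that $S:=\sum_k\theta_k/\Pi_{k+1}<\infty$. Put $y_k:=x^k-1$. As long as $y_k>0$, we have $c_k<0$ and $t_k\le\theta_k(1+y_k)/4$. This gives $y_{k+1}/\Pi_{k+1}\ge y_k/\Pi_k-\theta_k/\Pi_{k+1}$. If $y_0>S$, then by induction $x^k>1$ for all $k$, which contradicts (A).
\end{proof}

\section{Error estimates}\label{sec:rates}

For a fixed linearly regular operator, Barros \textit{et al.} \cite{BGBS} showed that the Halpern iteration in $\mathbb R^n$ satisfies $d(x^k,C)=O(\lambda_k)$ and $\|x^k-x^*\|^2=O(\lambda_k)$. If the operator is damped and $Fx^*\ne0$, then by Remark \ref{rem:HSD} the first quantity is at least of order $\lambda_k/\theta_k$ along a subsequence. By Lemma \ref{lem:drift}, the same is true of the outer approximation method with $\alpha<1$. We now show that for $\alpha\ge1$ the factor $1/\theta_k$ disappears. In this section $\{\theta_k\}\subseteq[0,1]$ need not be null.

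\begin{theorem}\label{th:rate}
Let $T=\id-\nabla f$ be as in Example \ref{ex:grad}, and assume that $\|x-Tx\|\ge\kappa\,d(x,C)$ for all $x$ near $x^*$, where $\kappa\in(0,1]$. Suppose that $Fx^*\ne0$, that $x^k\to x^*$, and that $\lambda_{k+1}^{-1}-\lambda_k^{-1}\le\sigma$ for all large $k$. Assume, in addition, that either
\begin{enumerate}[(a)]
\item $\alpha=1$ and $\lambda_k/\lambda_{k+1}-1=o(\theta_k)$, or
\item $\alpha>1$.
\end{enumerate}
Then
\[
\limsup_{k\to\infty}\frac{d(x^k,C)}{\lambda_k}\le K\quad\text{and}\quad\limsup_{k\to\infty}\frac{\|x^k-x^*\|^2}{\lambda_k}\le K,
\]
where $K$ depends only on $\sigma$, $L$, $\|Fx^*\|$, $\kappa$ and $\alpha$.
\end{theorem}

For $\lambda_k=1/(\sigma(k+1))$, condition (a) says that $k\theta_k\to\infty$. For null $\{\theta_k\}$, it implies that $x^k\to x^*$, by Theorem \ref{th:main}.

\begin{proof}
All indices are assumed to be sufficiently large, and the constants $K_1,\dots,K_5$ depend only on the listed quantities. Put $M:=\|Fx^*\|+1\ge\|g_k\|$, $\varphi_k:=\sqrt{2f_k}$, $W_k:=\varphi_k+2\psi_k$ and $\nu:=\kappa(2-\alpha)/8$. By \eqref{eq:BH} and the concavity of the square root,
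\begin{equation}\label{eq:phi}
\kappa\,d(x^k,C)\le\|G_k\|\le\varphi_k\le d(x^k,C),\qquad\varphi_{k+1}\le\varphi_k+\frac{f_{k+1}-f_k}{\varphi_k}\ \text{ if }\varphi_k>0.
\end{equation}
We claim that for a suitable $K_1>0$,
\begin{equation}\label{eq:claim}
\|G_k\|\ge K_1\lambda_k\quad\Longrightarrow\quad W_{k+1}\le W_k-\nu b_k.
\end{equation}
By \eqref{eq:step}, for $x^k\notin C$ we have $\|\Delta_k\|^2\le b_k^2+M^2\lambda_k^2$ and $0\le b_k\le\alpha\|G_k\|+M\lambda_k$. Let $K_2:=8M/(\varepsilon\nu)\ge M$.

Suppose first that $b_k\ge K_2\lambda_k$. If $K_1\ge4M/(2-\alpha)$, then \eqref{eq:BH} gives
\[
f_{k+1}-f_k\le-b_k\|G_k\|+\tfrac12b_k^2+\tfrac12M^2\lambda_k^2\le-b_k\Big(\frac{2-\alpha}2\|G_k\|-M\lambda_k\Big)\le-\frac{2-\alpha}4b_k\|G_k\|.
\]
Thus $\varphi_{k+1}\le\varphi_k-2\nu b_k$ by \eqref{eq:phi}, while $2\psi_{k+1}\le8M\lambda_k/\varepsilon\le\nu b_k$ by \eqref{eq:psi}.

Suppose next that $b_k<K_2\lambda_k$. Then $\xi_k\le\|\Delta_k\|/\|G_k\|\le(K_2+M)/K_1$. Since $\omega_k^2\le D_k$, we also have $\lambda_k\xi_k^2\le D_k/(K_1\|G_k\|)$. For $K_1$ large enough, Lemma \ref{lem:key} therefore yields
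\[
D_k/\|G_k\|\le2(\psi_k-\psi_{k+1})+\tfrac12\kappa b_k.
\]
By \eqref{eq:f} and \eqref{eq:phi}, $\varphi_{k+1}\le\varphi_k-\kappa b_k+D_k/\|G_k\|$. This proves \eqref{eq:claim} in both cases.

Call $k$ \textit{high} if $W_k\ge K_3\lambda_k$, where $K_3:=\max\{16M/\varepsilon,2K_1/\kappa\}$. If $k$ is high, then $\varphi_k\ge W_k/2$ and $\|G_k\|\ge\kappa W_k/2\ge K_1\lambda_k$, so that \eqref{eq:claim} applies. If $k$ is not high, then the inequality $d(x^{k+1},C)\le d(x^k,C)+M\lambda_k$ gives
\[
W_{k+1}\le K_4\lambda_k,\qquad K_4:=K_3/\kappa+M+8M/\varepsilon.
\]
Note that $1\le\lambda_k/\lambda_{k+1}\le1+\sigma\lambda_k$. Hence $\limsup_kW_k/\lambda_k\le K_4$ will follow from two facts: every run of high indices is finite; and if $m,\dots,m'-1$ are high, then $W_{m'}/\lambda_{m'}\le(1+o(1))W_m/\lambda_m$ as $m\to\infty$, uniformly in $m'$.

In case (a), for high $k$ we have $b_k\ge\theta_k\|G_k\|\ge\kappa\theta_kW_k/2$, and so
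\[
W_{k+1}/\lambda_{k+1}\le(1-\nu\kappa\theta_k/4)\,W_k/\lambda_k.
\]
Moreover, $\sum_k\theta_k=\infty$, because $\sum_k\log(\lambda_k/\lambda_{k+1})=\infty$. Both facts follow.

In case (b), we take the inner product of \eqref{eq:step} with $-Fx^*/\|Fx^*\|$ and use \eqref{eq:b} and \eqref{eq:claim}. This gives
\[
\frac{\|Fx^*\|}2\sum_{m\le k<m'}\lambda_k\le\|x^{m'}-x^m\|+\sum_{m\le k<m'}t_k\le\|x^{m'}-x^m\|+\frac{\alpha W_m}{(\alpha-1)\nu}=o(1).
\]
Hence the runs are finite and $\lambda_m/\lambda_{m'}\le\exp(\sigma\sum_{m\le k<m'}\lambda_k)=1+o(1)$. Since $W_{m'}\le W_m$, both facts follow again.

As $d(x^k,C)\le W_k/\kappa$, the first estimate is proved. For the second one, note that
\[
\langle Fx^*,x^*-x^k\rangle\le\langle Fx^*,P_Cx^k-x^k\rangle\le M\,d(x^k,C).
\]
By \eqref{eq:fejer}, the numbers $a_k:=\|x^k-x^*\|^2/\lambda_k$ satisfy $a_{k+1}\le(1-\sigma\lambda_k)a_k+\sigma\lambda_kK_5$ for some $K_5$. It remains to apply Lemma \ref{lem:Xu} to $(a_k-K_5)_+$.
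\end{proof}

\section{VIs over an intersection of convex sets}\label{sec:CFP}

Let $C=\bigcap_{i=1}^mC_i\ne\emptyset$, where each $C_i$ is closed and convex. Gibali \textit{et al.} \cite{GRZ} considered simultaneous, cyclic, maximum proximity and composition projection operators, and obtained the same convergence result for all four. With shallow cuts they behave differently.

The simultaneous operator is a gradient cutter of class $1$. For $\alpha\ge1$, Theorem \ref{th:main} therefore gives norm convergence for every null and non-summable $\{\theta_k\}$, with no regularity assumption on the sets. Our results also say something about the undamped method.

\begin{corollary}\label{cor:sim}
Let $C_1,\dots,C_m$ be half-spaces, and let $\{x^k\}$ be generated by \eqref{eq:OAM} with $T_k=\frac1m\sum_{i=1}^mP_{C_i}$. Assume that $Fx^*\ne0$ and that $\lambda_{k+1}^{-1}-\lambda_k^{-1}\le\sigma$ for large $k$. Let $I^*$ be the set of constraints active at $x^*$ and let $m^*:=|I^*|$.
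\begin{enumerate}[(i)]
\item If $\alpha\ge1$, then $\limsup_kd(x^k,C)/\lambda_k$ and $\limsup_k\|x^k-x^*\|^2/\lambda_k$ are bounded by a constant which depends only on $F$, $\alpha$ and $\{C_i\mid i\in I^*\}$, and not on $m$.
\item If $\alpha<1$, then $\displaystyle\limsup_{k\to\infty}\frac{d(x^k,C)}{\lambda_k}\ge\frac{1-\alpha}\alpha\cdot\frac m{m^*}\,\|Fx^*\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Metric projections and finite families of half-spaces are boundedly regular, so $x^k\to x^*$ by \cite[Theorem 4.1]{GRZ}. Since $Fx^*\ne0$, the set $I^*$ is nonempty. Put $C^*:=\bigcap_{i\in I^*}C_i$ and $f:=\frac1{2m^*}\sum_{i\in I^*}d^2(\cdot,C_i)$. Near $x^*$, the sets $C$ and $C^*$ coincide and $T_k=\id-\frac{m^*}m\nabla f$. Thus $x^*$ solves VI($F$, $C^*$), and a tail of $\{x^k\}$ is generated by \eqref{eq:OAM}--\eqref{eq:Hk} with $T=\id-\nabla f$ and $\theta_k=m^*/m$.

By Hoffman's bound \cite{Hof}, applied in the span of the normals, there is $\kappa\in(0,1]$, depending only on the active half-spaces, such that
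\[
\kappa\,d^2(x,C^*)\le f(x)\le\|\nabla f(x)\|\,d(x,C^*).
\]
Now (i) follows from Theorem \ref{th:rate}, and (ii) from Lemma \ref{lem:drift}.
\end{proof}

The corollary is asymptotic: the length of the initial phase may still grow with $m$. We conclude by showing that for the other three operators the condition $\sum_k\theta_k=\infty$ does not suffice, whatever the value of $\alpha$.

\begin{example}[Cyclic and maximum proximity operators]
Let $C_i:=\{x\in\mathbb R^2\mid x_i\le0\}$ for $i=1,2$, and let $F:=\id-(1,1)$, so that $x^*=0$. At each step, use either $P_{C_1}$ or $P_{C_2}$ in place of $T$ in \eqref{eq:Hk}, chosen by any rule. The normals $n_k$ are coordinate vectors, so that $\chi=\alpha/2<1$. By Lemma \ref{lem:drift} and Remark \ref{rem:HSD}, convergence to $x^*$ forces $\{\theta_k\}$ to dominate $\{\lambda_k\}$. The maximum proximity operator is here a subgradient projection for $f(x)=\max\{x_1,x_2\}$. Hence the differentiability of the potential cannot be dropped from Theorem \ref{th:main}.
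\end{example}

\begin{example}[Composition operator]
Let $\mathcal H=\mathbb C^2$, regarded as a real space, and let $s\in(0,1)$ and $m\ge3$. Put
\[
w_j:=\big(\sqrt{1-s},\,\sqrt s\,e^{2\pi\mathrm ij/m}\big),\quad C_j:=\mathbb Cw_j,\quad T:=\tfrac12(\id+P_{C_m}\cdots P_{C_1}),\quad F:=\id-w_0.
\]
Then $C=\{0\}$. The plane $\mathbb Cw_0=C_m$ is invariant under the method, and we identify it with $\mathbb C$. On this plane, $Fx=x-1$ and $x-Tx=ax$, where
\[
a=\tfrac12\big(1-(1-s+se^{-2\pi\mathrm i/m})^m\big).
\]
As $s\to0$, we have $\arg a\to\frac\pi2-\frac\pi m$. Hence we may arrange that $\arg a=\frac\pi2-\eta$ with $\eta>0$ as small as we wish. The normal of the cut at $x\ne0$ is $n(x)=\mathrm ie^{-\mathrm i\eta}x/|x|$. We start at $x^0=1$. Since $|x^{k+1}|\le(1-\lambda_k)|x^k|+\lambda_k$ for $\lambda_k\le1$, all iterates lie in the unit disc. We alternate between two choices of $\theta_k$.

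\textit{Phase I: $\theta_k=\sqrt{\lambda_k}$.} By \eqref{eq:step}, $\Delta_k=-\alpha\theta_kax^k+O(\theta_k^2)$. This is an Euler scheme with steps $\theta_k$ for $\dot x=-\alpha ax$. The orbits of this equation are spirals which shrink by the factor $\exp(-2\pi\tan\eta)$ in each turn. For small $\eta$, this factor exceeds $\frac45$. Every orbit which starts in $\Omega:=\{\frac12\le|x|\le1\}$ then meets the real segment $J:=[\frac15,\frac14]$, at a time lying between two positive constants.

\textit{Phase II: $\theta_k=\lambda_k^2$.} Now $\Delta_k=\lambda_kV(x^k)+O(\lambda_k^2)$, where
\[
V(x):=1-x-\alpha\langle1-x,n(x)\rangle_+\,n(x).
\]
Away from the origin, $V$ is locally Lipschitz continuous in $(x,\eta)$. For $\eta=0$, it equals $1-x$ on the positive real axis, so that its flow carries $J$ into $[\frac35,1]$ in time $\log2$. By continuous dependence, for small $\eta$ every orbit which starts in a fixed neighborhood of $J$ stays away from the origin up to time $\log2$, and has modulus greater than $0.55$ at that time.

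Fix such an $\eta$ and let $\lambda_k:=1/(k+k_0)$. Euler schemes converge uniformly on bounded time intervals. Hence, for large $k_0$, Phases I and II, run for the indicated times up to one step, take any iterate in $\Omega$ back into $\Omega$. Repeating them, we obtain a positive null sequence $\{\theta_k\}$. It is non-summable, because each Phase I contributes at least a fixed amount to its sum. Nevertheless, $|x^k|\ge\frac12$ infinitely often. Thus the gradient structure in Theorem \ref{th:main} cannot be replaced by firm nonexpansivity, even for a linear $T$.
\end{example}

\end{document}
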